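\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{\bf Exact conditions for distributed tail processes and oracle inference with many machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each of $m$ machines holds $n$ observations and uses its $k$ largest for tail inference. Chen, Li and Zhou obtained joint weighted approximations of the local tail empirical and quantile processes when $k\ge m^{1+\eta}$ and $km(\log k)^2=O(n)$. We replace these assumptions by necessary and sufficient conditions. The conditions show that machine-by-machine Gaussian approximation cannot reach $m\asymp k$. We then remove this barrier from the statistical problem. After an explicit change of centering, the average of the local tail quantile processes is equivalent to the oracle process whenever $k\to\infty$, however large $m$ is relative to $k$. The whole oracle process can be recovered in one round of communication, from a number of order statistics per machine that grows arbitrarily slowly. Under the bias condition of the oracle estimator alone, this gives distributed equivalents of the probability weighted moment, maximum likelihood and high quantile estimators.
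\end{abstract}

\section{Introduction}

Estimates of tail risk rest on a small fraction of the available records, so there is much to gain from combining the records of several institutions. Confidentiality or sheer volume often rules out merging them. A divide and conquer (DC) algorithm then computes summaries on each machine and averages them centrally. The benchmark is the oracle estimator, which would be computed from the merged sample. A distributed estimator has the \emph{oracle property} if its distance from the oracle estimator is negligible compared with the error of the latter.

Let $N=nm$ observations be spread evenly over $m$ machines. Each machine uses $k$ exceedances, and the oracle uses $K=km$. For heavy tails, the Hill estimator and its relatives are well understood, even for bounded $k$; see \citet{CLZa,CLZb} and \citet{DPS}. Those results depend on the structure of logarithmic excesses.

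For general peak-over-threshold estimators and an extreme value index of either sign, the strongest results we know are those of \citet{CLZ}. They extend the weighted approximations of the tail empirical process \citep{DHL} and of the tail quantile process \citep{Drees} to all machines jointly, with a uniform error $o_P(K^{-1/2})$. Their conditions require $m\le K^{1/2-\varepsilon}$ for some $\varepsilon>0$, together with a lower bound on $n$. Their applications to the probability weighted moment (PWM) estimator and to the maximum likelihood estimator (MLE) restrict $m$ further, by an amount that depends on the unknown index.

This paper improves these results in two ways. First, Theorems \ref{T1} and \ref{T2} give necessary and sufficient conditions for the joint approximations. Necessity holds for every distribution in the model and every construction of the Brownian motions. Second, Theorems \ref{T3} and \ref{T4} link the distributed and oracle quantile processes in the whole range $m=o(K)$, with no assumption beyond those made for the oracle sample. Every smooth functional of the oracle quantile process thereby acquires a distributed equivalent.

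The second step cannot be made by bounding the worst machine, since the first step shows that this requires $m=o(K^{1/2})$. We center each order statistic at its exact mean in the generalized Pareto model. The remaining errors then cancel across machines, and a reverse martingale makes the cancellation uniform.

Several ingredients are borrowed. Like \citet{CLZ}, we use couplings of the type of \citet{KMT}, here in the form due to \citet{MvZ}. Our logarithmic lower bound adapts the classical argument of \citet{Bartfai} and \citet{ER}. Averaging local quantiles on a grid and rebuilding a process from them was proposed for quantile regression by \citet{VCC}, under an upper bound on the number of machines. Exact ratios of gamma functions appear in the bias of the distributed Hill estimator in \citet{CLZa,CLZb}.

Sections \ref{sec:emp} and \ref{sec:quant} treat the empirical and the quantile processes. Section \ref{sec:app} contains applications and Section \ref{sec:disc} a discussion. The longer proofs are in the Supplementary Material at the end of the paper. We write $[x]$ for the integer part of $x$, and $a\asymp b$ if $|a/b|$ is bounded away from $0$ and $\infty$. The letters $c,C$ denote positive constants. Limits are taken as $N\to\infty$, and the probability space may be enlarged.

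\section{Distributed Tail Empirical Process}\label{sec:emp}

Let $X_1,\dots,X_N$ be i.i.d.\ with distribution function $F$, and let $U=\{1/(1-F)\}^{\leftarrow}$. We assume the second order condition: for some $\gamma\in\mathbb R$, $\rho<0$, a positive function $a$, and a function $A\to0$ of eventually constant sign,
\begin{equation}\label{soc}
\lim_{t\to\infty}\frac1{A(t)}\left\{\frac{U(tx)-U(t)}{a(t)}-\frac{x^\gamma-1}{\gamma}\right\}
=\frac1\rho\left(\frac{x^{\gamma+\rho}-1}{\gamma+\rho}-\frac{x^\gamma-1}{\gamma}\right),\quad x>0.
\end{equation}
Expressions that are singular at a zero exponent are defined by continuity. The function $|A|$ is regularly varying with index $\rho$. By Corollary 2.3.7 of \citet{HF}, there are $a_0\sim a$, $A_0\asymp A$ and $b_0$ such that, for each $\varepsilon>0$ and all $t,tx\ge t_0(\varepsilon)$,
\begin{equation}\label{unif}
\left|\frac1{A_0(t)}\left\{\frac{U(tx)-b_0(t)}{a_0(t)}-\frac{x^\gamma-1}{\gamma}\right\}-\Psi(x)\right|
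\le\varepsilon x^{\gamma+\rho}\max(x^\varepsilon,x^{-\varepsilon}).
\end{equation}
Here $\Psi(x)=x^{\gamma+\rho}/(\gamma+\rho)$ if $\gamma+\rho\ne0$, and $\Psi(x)=\log x$ otherwise.

Throughout, $m\to\infty$, $k\to\infty$ and $k/n\to0$. We abbreviate $a_0=a_0(n/k)$, $b_0=b_0(n/k)$, $A_N=A_0(n/k)$ and $\lambda_N=\sqrt K A_N$. Machine $j$ holds $X^{(j)}_1,\dots,X^{(j)}_n$. The local and oracle tail empirical processes are
$$
Y^{(j)}_n(x)=\frac1k\sum_{i=1}^n I\{X^{(j)}_i>b_0+a_0x\},\qquad Y_N=\frac1m\sum_{j=1}^mY^{(j)}_n .
$$
Fix $x_0$ with $1+\gamma x_0>0$. Put $z(x)=(1+\gamma x)^{-1/\gamma}$ and $\mathbb D=\{x\ge x_0:1+\gamma x>0\}$.

Theorem 1 of \citet{CLZ} states that \eqref{tep} below holds for $v\in((2+\eta)^{-1},1/2)$ under three conditions:
\begin{itemize}
\item[(A1)] $\sqrt{km}\,A(n/k)=O(1)$;
\item[(A2)] $\eta:=\liminf\log k/\log m-1>0$;
\item[(A3)] $km(\log k)^2=O(n)$.
\end{itemize}
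Since $n/k=N/K$, condition (A1) is the usual bias condition for the oracle sample and does not depend on how the data are split. We keep it. The exact replacements for (A2) and (A3) are:
\begin{itemize}
\item[(B1)] $m^{1-v}=o(k^v)$ if $0<v<1/2$, and $m(\log k)^2=o(k)$ if $v=1/2$;
\item[(B2)] $k\sqrt m=o(n)$.
\end{itemize}

\begin{theorem}\label{T1}
Assume \eqref{soc} and (A1), and let $v\in(0,1/2]$. There exist independent Brownian motions $W^{(1)}_n,\dots,W^{(m)}_n$ such that, with $z=z(x)$,
\begin{equation}\label{tep}
\max_{j\le m}\sup_{x\in\mathbb D}z^{v-1/2}\Big|\sqrt K\{Y^{(j)}_n(x)-z\}-\sqrt m\,W^{(j)}_n(z)-\lambda_Nz^{1+\gamma}\Psi(1/z)\Big|=o_P(1)
\end{equation}
if and only if (B1) and (B2) hold. In that case $W_N=m^{-1/2}\sum_jW^{(j)}_n$ satisfies
$$
\sup_{x\in\mathbb D}z^{v-1/2}\Big|\sqrt K\{Y_N(x)-z\}-W_N(z)-\lambda_Nz^{1+\gamma}\Psi(1/z)\Big|=o_P(1).
$$
\end{theorem}

\begin{remark}
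Condition (A2) with $v>(2+\eta)^{-1}$ implies (B1), and (A3) implies (B2). Neither converse holds. If $\rho>-2$, then (B2) is automatic, because (A1) and (B1) give $m=O(1/|A(n/k)|)=o\{(n/k)^2\}$.
\end{remark}

Sufficiency rests on a bound for a single machine. Let $\xi_1,\dots,\xi_n$ be i.i.d.\ uniform on $(0,1)$ and $\nu(u)=\#\{i:n\xi_i<u\}$. \citet{MvZ} construct a Brownian bridge $B$ such that $D(u)=\nu(u)-u-\sqrt nB(u/n)$ satisfies, with universal constants,
\begin{equation}\label{mvz}
P\Big(\sup_{u\le d}|D(u)|>c_1\log d+x\Big)\le c_2e^{-c_3x},\qquad 1\le d\le n,\ x\in\mathbb R.
\end{equation}
The next bound is the counterpart of Proposition 1 of \citet{CLZ}, without its logarithmic loss.

\begin{prop}\label{P1}
For each $\kappa\in(0,1/2)$ there is a constant $C_\kappa$ such that, for all $n$ and all $r>0$,
$$P\Big(\sup_{0<u\le n}u^{-\kappa}|D(u)|>r\Big)\le C_\kappa r^{-1/\kappa}.$$
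\end{prop}

\section{Distributed Tail Quantile Processes}\label{sec:quant}

Write $X^{(j)}_{1,n}\le\dots\le X^{(j)}_{n,n}$ and $X_{1,N}\le\dots\le X_{N,N}$ for the local and oracle order statistics. For $0<s\le1$, let
$$
Q^{(j)}_n(s)=\frac{X^{(j)}_{n-[ks],n}-b_0}{a_0},\qquad Q_N(s)=\frac{X_{N-[Ks],N}-b_0}{a_0}.
$$
Put $h_g(s)=(s^{-g}-1)/g$ for $s>0$, and $h=h_\gamma$. We first settle the joint approximation.

\begin{theorem}\label{T2}
Assume \eqref{soc} and (A1), and let $v\in(0,1/2]$ and $\delta\in(0,1)$. There exist independent Brownian motions $W^{(1)}_n,\dots,W^{(m)}_n$ such that
\begin{equation}\label{tqp}
\begin{aligned}
\max_{j\le m}\sup_{k^{-1+\delta}\le s\le1}s^{v+1/2+\gamma}\Big|&\sqrt K\{Q^{(j)}_n(s)-h(s)\}\\
&-\sqrt m\,s^{-\gamma-1}W^{(j)}_n(s)-\lambda_N\Psi(1/s)\Big|=o_P(1)
\end{aligned}
\end{equation}
if and only if $m(\log k)^2=o(k^{2v+\delta(1-2v)})$ and (B2) hold. If \eqref{tep} and \eqref{tqp} hold with the same Brownian motions, then $m=o(\sqrt k)$.
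\end{theorem}

\begin{remark}
The last assertion reflects the $k^{-1/4}$ remainder of \citet{Kiefer}. Theorem 3 in the arXiv version of \citet{CLZ} asserts \eqref{tqp} under (A1)--(A3) with the Brownian motions of \eqref{tep}. Those conditions allow $m\asymp k^{2/3}$, so that assertion needs a further restriction. Its conclusion about the averaged process remains true, as a special case of Theorem \ref{T3} below.
\end{remark}

We turn to the average $\bar Q=m^{-1}\sum_jQ^{(j)}_n$. Let $\xi_{i,n}$ be the $i$th smallest of $n$ uniform variables. For $i=[ks]+1$ and $g<i$, define
$$
\mu_g(s)=E\,h_g(n\xi_{i,n}/k)=\frac1g\left\{\Big(\frac kn\Big)^{g}\,\frac{\Gamma(i-g)\Gamma(n+1)}{\Gamma(i)\Gamma(n+1-g)}-1\right\}.
$$
With this centering, no relation between $m$ and $k$ is needed.

\begin{theorem}\label{T3}
Assume only \eqref{soc} and (A1). Let $v\in(0,1/2]$, and let $i_0\ge1$ be an integer with $i_0+1>2\gamma$. Then
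$$
\sup_{i_0/k\le s\le1}s^{v+1/2+\gamma}\sqrt K\,\Big|\{\bar Q(s)-\mu_\gamma(s)\}-\{Q_N(s)-h(s)\}\Big|=o_P(1).
$$
Moreover, for any sequence $s_N\in[i_0/k,1/2]$,
$$
\sup_{s_N\le s\le1}s^{v+1/2+\gamma}\sqrt K\,|\bar Q(s)-Q_N(s)|=o_P(1)
$$
holds if and only if $m=o(k\,s_N^{1-2v})$.
\end{theorem}

Two obstacles to using this result remain. The centering involves $\gamma$, and the range $s<i_0/k$ is missing. The following DC algorithm deals with both. Let $L$ be a multiple of $4$ with $L\to\infty$ and $L=o(k)$.
\begin{itemize}
\item Machine $j$ sends $X^{(j)}_{n-[ks],n}$ for $s=1/L,2/L,\dots,1$. The central machine forms their averages $\bar X(s)$.
\item The central machine computes a recentered version of the estimator of \citet{Pickands}. Put
$$
\widehat\pi=\frac{\bar X(1/4)-\bar X(1/2)}{\bar X(1/2)-\bar X(1)},\qquad
\pi_N(g)=\frac{\mu_g(1/4)-\mu_g(1/2)}{\mu_g(1/2)-\mu_g(1)}.
$$
Let $\widehat\gamma$ be the root of $\pi_N(g)=\widehat\pi$ nearest to $\log_2\widehat\pi$. Let $\widehat a,\widehat b$ solve $\bar X(s)=\widehat b+\widehat a\mu_{\widehat\gamma}(s)$ at $s=1/2$ and $s=1$.
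\item With $s'=[Ls]/L$, the output is
$$
\widetilde X(s)=\begin{cases}\bar X(s')+\widehat a\{h_{\widehat\gamma}(s)-\mu_{\widehat\gamma}(s')\},&1/L\le s\le1,\\
\widehat b+\widehat a\,h_{\widehat\gamma}(s),&0<s<1/L.\end{cases}
$$
\end{itemize}
These quantities, and the estimators built from them below, are well defined with probability tending to one. Elsewhere they may be chosen arbitrarily.

\begin{theorem}\label{T4}
Assume only \eqref{soc} and (A1). For every $\beta>\max(0,\gamma+1/2)$,
$$
\sup_{0<s\le1}s^\beta\sqrt K\;\frac{|\widetilde X(s)-X_{N-[Ks],N}|}{a_0}=o_P(1).
$$
\end{theorem}

For $\gamma\ge-1/2$ these weights are $s^{v+1/2+\gamma}$ with arbitrary $v>0$, as in the single sample theory of \citet{Drees}. The supremum includes the corner near $s=0$, so no separate result on corner integrals is needed.

\section{Application}\label{sec:app}

In this section we assume \eqref{soc} and (A1). Put $\widetilde Q=(\widetilde X-b_0)/a_0$ and $\|f\|_\beta=\sup_{0<s\le1}s^\beta|f(s)|$, with $\beta$ as in Theorem \ref{T4}. Let $\mathcal C_\beta$ consist of the continuous $f$ with $s^\beta f(s)\to0$ as $s\to0$. The sequence $\sqrt K(Q_N-h)$ is asymptotically tight for $\|\cdot\|_\beta$, and its limit laws are carried by $\mathcal C_\beta$; see \eqref{oracle} below.

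\subsection{Distributed inference for smooth functionals}

The following class of estimators goes back to \citet{Drees}.

\begin{corollary}
Let $\mathcal T$ be a location and scale invariant functional that is Hadamard differentiable at $h$ for $\|\cdot\|_\beta$, tangentially to $\mathcal C_\beta$. Then
$\sqrt K\{\mathcal T(\widetilde X)-\mathcal T(X_{N-[K\cdot],N})\}=o_P(1)$.
\end{corollary}

\begin{proof}
By Theorem \ref{T4}, every subsequence has a further subsequence along which $\sqrt K(\widetilde Q-h,Q_N-h)$ converges in distribution to a pair $(Z,Z)$ with $Z\in\mathcal C_\beta$. Apply the functional delta method to $(f_1,f_2)\mapsto\mathcal T(f_1)-\mathcal T(f_2)$.
\end{proof}

\subsection{Distributed inference for the PWM estimator}

On machine $j$, define the weighted moments
$$
(P_1,P_2)=\frac1k\sum_{i=1}^k\Big(1,\frac{i-1}k\Big)\big(X^{(j)}_{n-i+1,n}-X^{(j)}_{n-k,n}\big).
$$
The PWM estimators of the index, scale and location are $(P_1-4P_2)/(P_1-2P_2)$, $2P_1P_2/(P_1-2P_2)$ and $X^{(j)}_{n-k,n}$ \citep{HW}. Let $(\widehat\gamma^O,\widehat a^O,\widehat b^O)$ be the versions based on the $K$ exceedances of the oracle sample. Let $(\widetilde\gamma,\widetilde a,\widetilde b)$ be obtained from the same formulas with $(P_1,P_2)=\int_0^1(1,s)\{\widetilde X(s)-\widetilde X(1)\}\,ds$ and $\widetilde b=\widetilde X(1)$.

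\begin{corollary}\label{C2}
If $\gamma<1/2$, then $\widetilde\gamma-\widehat\gamma^O$, $(\widetilde a-\widehat a^O)/a_0$ and $(\widetilde b-\widehat b^O)/a_0$ are all $o_P(K^{-1/2})$.
\end{corollary}

\begin{proof}
Choose $\beta<1$. The oracle moments divided by $a_0$ are $\int_0^1(1,[Ks]/K)\{Q_N(s)-Q_N(1)\}\,ds$. By Theorem \ref{T4}, they differ from the distributed ones by $o_P(K^{-1/2})$. Both converge to $(1/(1-\gamma),1/(4-2\gamma))$, where the two formulas are smooth. For the location, take $s=1$ in Theorem \ref{T4}.
\end{proof}

\citet{CLZ} study the plain average $\widehat\gamma^D$ of the local PWM estimators. For $0\le\gamma<1/2$, their condition for its oracle property requires $m\le k^{(1-2\gamma)/(1+2\gamma)-\varepsilon}$. The next result, proved in Section \ref{S:pwm}, identifies the actual threshold.

\begin{corollary}\label{C3}
If $\gamma<1/2$ and $m=O(k)$, then $\sqrt K(\widehat\gamma^D-\widehat\gamma^O)=c(\gamma)\sqrt{m/k}+o_P(1)$, where
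$$
c(\gamma)=\frac{(2-\gamma)(2-12\gamma+11\gamma^2-2\gamma^3)}{(1-2\gamma)(3-2\gamma)}.
$$
\end{corollary}

Thus $m=o(k)$ suffices for every $\gamma<1/2$. The oracle property of $\widehat\gamma^D$ fails for $m\asymp k$, except at the single zero $\gamma\approx0.203$ of $c$.

\subsection{Distributed inference for the MLE}

Let $\gamma>-1/2$ and $w_g(s)=g^{-1}(1+g)^2\{s^g-(1+2g)s^{2g}\}$. By Proposition 3.1 of \citet{DFH}, the generalized Pareto likelihood equations for the $K$ oracle excesses have a solution satisfying
\begin{equation}\label{mle}
\widehat\gamma^O_{mle}=\gamma+\int_0^1w_\gamma(s)\{Q_N(s)-Q_N(1)-h(s)\}\,ds+o_P(K^{-1/2}).
\end{equation}
This solution is the oracle MLE. The choice among asymptotically equivalent scale functions does not affect \eqref{mle}, because $\int_0^1w_\gamma h=0$. Define the one-step estimator
$$
\widetilde\gamma_{mle}=\widehat\gamma+\frac1{\widehat a}\int_0^1w_{\widehat\gamma}(s)\{\widetilde X(s)-\widetilde X(1)\}\,ds .
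$$

\begin{corollary}
If $\gamma>-1/2$, then $\sqrt K(\widetilde\gamma_{mle}-\widehat\gamma^O_{mle})=o_P(1)$.
\end{corollary}

\begin{proof}
For $g$ near $\gamma$, integration gives
$$
\int_0^1w_gh=\frac{(1+g)(\gamma-g)}{(1+g-\gamma)(1+2g-\gamma)}=\gamma-g+O\{(g-\gamma)^2\}.
$$
By \eqref{pilot} below, $\widehat\gamma-\gamma$ and $\widehat a/a_0-1$ are $O_P(K^{-1/2})$. Hence
$$
\widetilde\gamma_{mle}-\gamma=\frac{a_0}{\widehat a}\int_0^1w_{\widehat\gamma}\,\{\widetilde Q-\widetilde Q(1)-h\}+O_P(K^{-1}).
$$
Choose $\beta$ with $\gamma+1/2<\beta<1+\min(\gamma,2\gamma)$. Since $|w_g(s)|\le Cs^{\min(g,2g)}(1+|\log s|)$, we have $\int_0^1|w_g-w_\gamma|s^{-\beta}ds\to0$ as $g\to\gamma$. Theorem \ref{T4} and \eqref{mle} complete the proof.
\end{proof}

\subsection{Distributed inference for the high quantile and endpoint}

Estimate the quantile $U(d_Nn/k)$ by $\widetilde x=\widetilde b+\widetilde a\,h_{\widetilde\gamma}(1/d_N)$. If $\gamma<0$, estimate the endpoint by $\widetilde x_*=\widetilde b-\widetilde a/\widetilde\gamma$. Let $\widehat x^O$ and $\widehat x^O_*$ be the oracle versions, and let $q_g(d)=\int_1^du^{g-1}\log u\,du$.

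\begin{corollary}
Let $\gamma<1/2$, $d_N\to\infty$ and $\log d_N=o(\sqrt K)$. Then $\sqrt K(\widetilde x-\widehat x^O)/\{a_0q_\gamma(d_N)\}=o_P(1)$. If $\gamma<0$, then also $\sqrt K(\widetilde x_*-\widehat x^O_*)/a_0=o_P(1)$.
\end{corollary}

\begin{proof}
Uniformly for $|g-\gamma|\le CK^{-1/2}$, we have $\partial_gh_g(1/d_N)=q_g(d_N)\sim q_\gamma(d_N)$ and $1+h_g(1/d_N)=O\{q_\gamma(d_N)\}$. Both claims follow from Corollary \ref{C2} and the mean value theorem.
\end{proof}

\section{Discussion}\label{sec:disc}

Joint Gaussian approximation and plain averaging of quantile processes both break down by the time $m$ reaches $k$. For averaging, the only obstruction is the deterministic term $\mu_\gamma-h$, which the central machine can estimate accurately enough. The algorithm of Section \ref{sec:quant} uses only sums over machines, so the central machine need not see individual messages. We have assumed equal subsample sizes, $\rho<0$ and $k\to\infty$. We make no claim outside this setting, and we have not determined the threshold for the plain average of local MLEs.

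\bigskip
\begin{center}{\large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Preliminaries}

Write $X^{(j)}_i=U(1/\xi^{(j)}_i)$ with i.i.d.\ uniform $\xi^{(j)}_i$. Put $p=k/n$ and
$$
\nu_j(u)=\#\{i:n\xi^{(j)}_i<u\},\qquad \alpha_j(s)=\frac{\nu_j(ks)-ks}{\sqrt k},\qquad T_j(s)=\frac{\xi^{(j)}_{[ks]+1,n}}p .
$$
Define
$$
G(y)=\frac{U\{1/(py)\}-b_0}{a_0},\qquad \tau(z)=\frac{1-F\{b_0+a_0h(z)\}}p .
$$
Then $Q^{(j)}_n(s)=G\{T_j(s)\}$ and $Y^{(j)}_n\{h(z)\}=\nu_j\{k\tau(z)\}/k$. Since $\rho<0$, the function $\psi(y)=y^\gamma\Psi(1/y)$ is bounded and uniformly continuous on bounded subsets of $(0,\infty)$.

\begin{lemma}\label{L1}
Uniformly on bounded subsets of $(0,\infty)$,
\begin{align}
G(y)&=h(y)+A_Ny^{-\gamma}\{\psi(y)+o(1)\}=h[y\{1+O(A_N)\}],\label{G}\\
\tau(z)&=z+A_Nz\{\psi(z)+o(1)\}.\label{tau}
\end{align}
\end{lemma}

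\begin{proof}
Relation \eqref{G} follows from \eqref{unif} and the identity $h(yu)=h(y)+y^{-\gamma}h(u)$. For $\varepsilon>0$, put $y_\pm=z\{1+A_N\psi(z)\pm\varepsilon|A_N|\}$. By \eqref{G},
$$G(y_\pm)=h(z)+z^{-\gamma}|A_N|\{\mp\varepsilon+o(1)\}$$
uniformly in $z$. Since $G(y)\le h(z)$ is equivalent to $\tau(z)\le y$, eventually $y_-<\tau(z)\le y_+$.
\end{proof}

The next two lemmas concern triangular arrays indexed by $N$.

\begin{lemma}\label{L2}
Let $\zeta_1,\dots,\zeta_m$ be i.i.d.\ with $\zeta_1\to N(0,1)$ in distribution and $E\zeta_1^6=O(1)$. Let $\zeta'_1,\dots,\zeta'_m$ be i.i.d.\ standard normal, with arbitrary dependence on the $\zeta_j$. If $\sqrt m\max_j|\zeta_j-\zeta_j'|=o_P(1)$, then $\sqrt m(E\zeta_1^2-1)\to0$.
\end{lemma}

\begin{proof}
The hypothesis gives $m^{-1/2}\sum_j(\zeta_j^2-\zeta_j'^2)=o_P(1)$. By Lyapunov's theorem, both $m^{-1/2}\sum_j(\zeta_j^2-E\zeta_1^2)$ and $m^{-1/2}\sum_j(\zeta_j'^2-1)$ converge in distribution to $N(0,2)$. They differ by $\sqrt m(E\zeta_1^2-1)+o_P(1)$, so this constant tends to zero.
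\end{proof}

\begin{lemma}\label{L3}
Let $(\zeta_j,\zeta_j')$, $j\le m$, be i.i.d.\ centered pairs with $\zeta_1-\zeta_1'=o_P(1)$. Suppose that each of $\zeta_1,\zeta_1'$ converges in distribution, and that its second moment converges to the finite second moment of its limit. Then $m^{-1/2}\sum_j(\zeta_j-\zeta_j')\to0$ in $L^2$, for any sequence $m\ge1$.
\end{lemma}

\begin{proof}
The squares of $\zeta_1$ and $\zeta_1'$ are uniformly integrable, so $E(\zeta_1-\zeta_1')^2\to0$. This is the variance of the normalized sum.
\end{proof}

\section{Proofs of Proposition \ref{P1} and Theorem \ref{T1}}

\begin{proof}[Proof of Proposition \ref{P1}]
We may take $r$ large. By \eqref{mvz} on dyadic blocks, the range $u\ge1$ contributes at most
$$\sum_{l\ge0}c_2\exp[-c_3\{r2^{l\kappa}-c_1(l+1)\log2\}]\le Ce^{-cr}.$$
On $(0,1]$ we have $u^{1-\kappa}\le1$. Also, $\sqrt nB(u/n)$ has the law of $W(u)-uW(n)/n$ for a Brownian motion $W$. Hence each moment of $\sup_{u\le1}u^{-\kappa}|\sqrt nB(u/n)|$ is bounded in $n$. Finally, $\sup_{u\le1}u^{-\kappa}\nu(u)>r$ implies $n\xi_{i,n}\le\min\{1,(i/r)^{1/\kappa}\}$ for some $i$. Since $P(n\xi_{i,n}\le y)\le y^i/i!\le y/i!$ for $y\le1$, this has probability at most $r^{-1/\kappa}\sum_ii^{1/\kappa}/i!$.
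\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The last assertion follows by averaging \eqref{tep}. Let $z_0=z(x_0)$. By \eqref{tau} and (A1), relation \eqref{tep} is equivalent to
\begin{equation}\label{red}
\sqrt m\max_j\sup_{0<z\le z_0}z^{v-1/2}\big|\alpha_j\{\tau(z)\}-W^{(j)}_n(z)\big|=o_P(1).
\end{equation}
Note that (B1) implies $m(\log k)^2=o(k)$ for every $v\le1/2$.

\emph{Sufficiency.} Apply \eqref{mvz} independently on each machine, obtaining bridges $B_j$. Put $B_j^*(z)=p^{-1/2}B_j(pz)$ and $z_1=2z_0$. For $v<1/2$, use Proposition \ref{P1} with $\kappa=1/2-v$. For $v=1/2$, use \eqref{mvz}. A union bound over $j$ gives
\begin{equation}\label{bridge}
\sqrt m\max_j\sup_{0<z\le z_1}z^{v-1/2}|\alpha_j(z)-B_j^*(z)|=
\begin{cases}O_P(m^{1-v}k^{-v}),&v<1/2,\\ O_P(\sqrt{m/k}\,\log k),&v=1/2.\end{cases}
\end{equation}
Both bounds are $o_P(1)$ by (B1).

The process $B_j^\circ(z)=B^*_j(z)-(z/z_1)B_j^*(z_1)$ is a Brownian bridge on $[0,z_1]$, independent of $B_j^*(z_1)$. The vector $\zeta=(B^*_j(z_1))_{j\le m}$ has law $N\{0,z_1(1-pz_1)I_m\}$. Its Kullback--Leibler divergence from $N(0,z_1I_m)$ is $O(mp^2)$, which tends to zero by (B2). By Pinsker's inequality and maximal coupling, there is $\zeta'\sim N(0,z_1I_m)$, independent of all the $B_j^\circ$, with $P(\zeta'\ne\zeta)\to0$. The processes
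$$W^{(j)}_n(z)=B_j^\circ(z)+(z/z_1)\zeta_j'$$
are independent Brownian motions on $[0,z_1]$. With probability tending to one they equal the $B_j^*$ for all $j$ simultaneously.

It remains to remove the time change. By \eqref{tau}, $|\tau(z)-z|\le\epsilon z$ with $\epsilon=CK^{-1/2}$. The modulus of continuity of a Brownian motion on $[0,1]$ at distance $\epsilon$ exceeds $x\sqrt\epsilon$ with probability at most $C\epsilon^{-1}e^{-x^2/3}$ \citep[Lemma 1.1.1]{CR}. Rescaling the blocks $(2^{-l-1}z_0,2^{-l}z_0]$ gives
$$
P\Big(\max_j\sup_{z\le z_0}z^{v-1/2}|W^{(j)}_n\{\tau(z)\}-W^{(j)}_n(z)|>x\sqrt\epsilon\Big)\le \frac{Cm}\epsilon\sum_{l\ge0}e^{-cx^24^{lv}}.
$$
This tends to zero when $x$ is a large multiple of $\sqrt{\log K}$. For this choice, $\sqrt m\,x\sqrt\epsilon=O[\{m(\log k)^2/k\}^{1/4}]\to0$. Together with \eqref{bridge}, this proves \eqref{red}.

\emph{Necessity of (B1) for $v<1/2$.} By \eqref{G}, the largest of all observations equals $b_0+a_0h(z^*)$, where $Kz^*$ converges in distribution to a standard exponential variable. On the machine holding it, $\sqrt KY^{(j)}_n$ jumps by at least $\sqrt{m/k}$ at $h(z^*)$. All other terms in \eqref{tep} are continuous. With probability tending to one, the left side of \eqref{tep} is therefore at least
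$$\tfrac12(z^*)^{v-1/2}\sqrt{m/k}=\tfrac12(Kz^*)^{v-1/2}m^{1-v}k^{-v}.$$
This forces (B1).

\emph{Necessity of (B1) for $v=1/2$.} Suppose that $\sqrt{k/m}=O(\log k)$ along a subsequence. Then $kA_N=O(\log k)$, and \eqref{red} gives
\begin{equation}\label{cluster}
\sup_{z\le z_0}\big|\nu_1\{k\tau(z)\}-k\tau(z)-\sqrt kW^{(1)}_n(z)\big|=o_P(\log k).
\end{equation}
Let $\theta=10^{-4}$. Take $J\asymp k/\log k$ consecutive intervals of length $\theta(\log k)/k$ in $[z_0/2,z_0]$. By \eqref{tau}, the increment of $k\tau$ over each is $\{\theta+o(1)\}\log k$, uniformly. The increments of $\nu_1(k\tau)$ are thus multinomial counts whose cell probabilities $q$ satisfy $nq\sim\theta\log k$.

For $r=\lceil0.04\log k\rceil$ and large $N$, each count equals $r$ with probability at least $(nq/r)^r(1-q)^n\ge k^{-1/2}$, because $0.04\log400+\theta<1/4$. The probability that several multinomial counts are all below $r$ is at most the product of the marginal probabilities \citep{Mallows}. So some count is at least $r$ with probability at least $1-\exp(-Jk^{-1/2})\to1$.

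On the other hand, each increment of $\sqrt kW^{(1)}_n$ exceeds $0.02\log k$ with probability at most $k^{-2}$. With probability tending to one, none does. Since $0.04-\theta>0.02$, this contradicts \eqref{cluster}.

\emph{Necessity of (B2).} Apply Lemma \ref{L2} to $\zeta_j=\alpha_j\{\tau(z_0)\}/\sqrt{z_0}$ and $\zeta_j'=W^{(j)}_n(z_0)/\sqrt{z_0}$. The binomial variance and \eqref{tau} give $E\zeta_1^2=1-pz_0+O(K^{-1/2})$. Hence $p\sqrt m\to0$.
\end{proof}

\section{Proof of Theorem \ref{T2}}

Put $s_N=k^{-1+\delta}$ and $\epsilon_N=\sqrt{m/k}\,s_N^{v-1/2}\log k$. The first condition of the theorem says that $\epsilon_N\to0$. It implies $m(\log k)^2=o(k)$.

\emph{Sufficiency.} Let $r=k+1$, and let $S_i$ be the partial sums of i.i.d.\ standard exponential variables. On $0<x_1<\dots<x_r$, the vectors $(n\xi_{i,n})_{i\le r}$ and $(S_i)_{i\le r}$ have densities $(1-x_r/n)_+^{n-r}\prod_{l=0}^{r-1}(1-l/n)$ and $e^{-x_r}$. We have $E\log(1-\xi_{r,n})=-\sum_{l=0}^{r-1}(n-l)^{-1}$ and $E\xi_{r,n}=r/(n+1)$. The Kullback--Leibler divergence of the first law from the second is therefore
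$$
\sum_{l=0}^{r-1}f(l)-\frac r{n+1},\qquad f(x)=\log\Big(1-\frac xn\Big)+\frac{r-x}{n-x}.
$$
Here $\int_0^rf=0$ and $f''=O(n^{-2})$ on $[0,r]$. By the trapezoidal rule, the sum is $\{f(0)-f(r)\}/2+O(r/n^2)=r/n+O(p^2)$. So the divergence is $O(p^2)$.

By (B2) and Pinsker's inequality, there are independent copies $S^{(j)}$ of $S$ such that, with probability tending to one, $n\xi^{(j)}_{i,n}=S^{(j)}_i$ for all $i\le r$ and $j\le m$. By \citet{KMT}, each walk can be coupled with its own Brownian motion $W$ so that
$$P\Big(\max_{i\le r}|S_i-i+W(i)|>C\log r+x\Big)\le Ce^{-cx}.$$
Rescale these Brownian motions and use Gaussian tail bounds between and at the points $i/k$. Uniformly in $j\le m$ and $s\in[s_N,1]$, we obtain
$$
T_j(s)=s-k^{-1/2}W^{(j)}_n(s)+O_P(k^{-1}\log k),\qquad W^{(j)}_n(s)=O_P(\sqrt{s\log k}).
$$
In particular $T_j(s)/s\to1$ uniformly in probability. Taylor's formula gives
$$
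h\{T_j(s)\}-h(s)=s^{-\gamma-1}\{k^{-1/2}W^{(j)}_n(s)+O_P(k^{-1}\log k)\}.
$$
By \eqref{G}, the left side of \eqref{tqp} is $O_P(\epsilon_N)+o_P(1)$.

\emph{Necessity.} On a single machine, $\sup_{s_N\le s\le1}|T_1(s)/s-1|=o_P(1)$. Hence \eqref{tqp} and \eqref{G} imply
$$
\sup_{s_N\le s\le1}s^{v+1/2+\gamma}\big|\sqrt K[h\{T_1(s)\}-h(s)]-\sqrt m\,s^{-\gamma-1}W^{(1)}_n(s)\big|=o_P(1).
$$
At $s=i/k$, the process $kT_1$ jumps by $n(\xi^{(1)}_{i+1,n}-\xi^{(1)}_{i,n})$. By the exponential representation of spacings, the largest jump with $k^\delta<i\le2k^\delta$ exceeds $(\delta/2)\log k$ with probability tending to one. The other terms are continuous, so the supremum is then at least $c\epsilon_N$. Thus $\epsilon_N\to0$.

Next let $\zeta_j=\sqrt k\{1-T_j(1)\}$. Chernoff's bound gives $\max_j|\zeta_j|=O_P(\sqrt{\log k})$, so $\sqrt Kh\{T_j(1)\}=\sqrt m\,\zeta_j+o_P(1)$ uniformly in $j$. Taking $s=1$ in \eqref{tqp} yields $\sqrt m\max_j|\zeta_j-W^{(j)}_n(1)|=o_P(1)$. The moments of the beta distribution give $E\zeta_1^2=1-p+O(1/k)$ and $E\zeta_1^6=O(1)$. Lemma \ref{L2} now gives (B2).

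\emph{Common Brownian motions.} Fix $0<s<\min(1,z_0)$. If \eqref{tep} and \eqref{tqp} hold with the same $W^{(1)}_n$, then
$$\alpha_1\{\tau(s)\}-\sqrt k\{s-T_1(s)\}=o_P(m^{-1/2}).$$
Also, $\alpha_1\{\tau(s)\}-\alpha_1(s)$ is centered with variance $O(K^{-1/2})=o(k^{-1/2})$. If $m\ge c\sqrt k$ along a subsequence, it follows that
\begin{equation}\label{bk}
\nu_1(ks)+kT_1(s)-2ks=o_P(k^{1/4}).
\end{equation}
With probability bounded away from zero, $d=[ks]+1-\nu_1(ks)$ lies in $[\sqrt k,2\sqrt k]$. Given such a value of $\nu_1(ks)$, the variable $kT_1(s)-ks$ is $n-ks$ times the $d$th smallest of $n-\nu_1(ks)$ uniform variables. It is asymptotically normal with variance $d\{1+o(1)\}$. This contradicts \eqref{bk}. \qed

\section{Proof of Theorem \ref{T3}}

Let $\bar\alpha=m^{-1/2}\sum_j\alpha_j$. This is the uniform tail empirical process of the oracle sample, so it does not depend on the split. Proposition \ref{P1}, with sample size $N$, shows that $s^{v-1/2}\bar\alpha(s)$ converges in distribution to $s^{v-1/2}W(s)$ in the supremum norm on $(0,1]$, for every $v>0$. Put
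$$Z_N(s)=s^{-\gamma-1}\bar\alpha(s)+\lambda_N\Psi(1/s).$$
For fixed $r\in\mathbb R$ and $i=[ks]+1$,
\begin{equation}\label{mom}
E\{T_1(s)/s\}^r=\Big(\frac n{ks}\Big)^r\frac{\Gamma(i+r)\Gamma(n+1)}{\Gamma(i)\Gamma(n+1+r)}=1+O\Big(\frac1{ks}\Big),
\end{equation}
uniformly over $s\in[1/k,1]$ with $i+r>0$. Since $\mu_\gamma(s)-h(s)=s^{-\gamma}Eh\{T_1(s)/s\}$, this implies
\begin{equation}\label{cent}
|\mu_\gamma(s)-h(s)|\le Cs^{-\gamma-1}/k,\qquad i_0/k\le s\le1.
\end{equation}
For $\gamma=0$, use here the inequality $1-y\le h(y)\le1/y-1$.

\begin{lemma}\label{L4}
Assume \eqref{soc} and (A1), and allow any sequence $m\ge1$. For every $v>0$,
$$
\sup_{i_0/k\le s\le1}s^{v+1/2+\gamma}\big|\sqrt K\{\bar Q(s)-\mu_\gamma(s)\}-Z_N(s)\big|=o_P(1).
$$
\end{lemma}

\begin{proof}
Write $G=h+A_Ne_N$. Then
\begin{equation}\label{split}
\sqrt K\{\bar Q(s)-\mu_\gamma(s)\}=\sqrt{\frac km}\sum_j[h\{T_j(s)\}-\mu_\gamma(s)]+\frac{\lambda_N}m\sum_je_N\{T_j(s)\}.
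\end{equation}

\emph{Step 1: the second sum.} By \eqref{unif} with $\varepsilon=|\rho|/2$, there is $t_0>1$ such that, for large $N$,
\begin{equation}\label{env}
|e_N(y)|\le Cy^{-\gamma}(1+y^{2|\rho|})\quad\text{whenever }py\le1/t_0 .
\end{equation}
Let $\Omega_j=\{pT_j(1)\le1/t_0\}$. Chernoff's bound gives $P(\Omega_j^c)\le e^{-cn}$. By (A1) and regular variation, $m\le CA_N^{-2}\le n^C$. So all $\Omega_j$ occur with probability tending to one.

Define
$$
H=\sup_{i_0/k\le s\le1}s^{1/2}\big[1+\{T_1(s)/s\}^{-\gamma}+\{T_1(s)/s\}^{2|\rho|-\gamma}\big].
$$
Consider a block $[u,u']$ with $u=2^li_0/k$ and $u'=\min(2u,1)$. On it, $T_1(u)/(2u)\le T_1(s)/s\le2T_1(u')/u'$. By \eqref{mom} and $i_0+1>2\gamma$, the supremum over the block has second moment at most $Cu$. Summing over blocks gives $EH^2\le C$. Now put
$$
R_j=I(\Omega_j)\sup_{i_0/k\le s\le1}s^{v+1/2+\gamma}\big|e_N\{T_j(s)\}-\Psi(1/s)\big|.
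$$
By \eqref{env}, $R_1\le CH$, and the part of $R_1$ with $s\le\theta$ is at most $C\theta^vH$. For fixed $\theta>0$, the part with $s\ge\theta$ is $o_P(1)$ by \eqref{G}. Thus $R_1$ is $o_P(1)$ and bounded in $L^2$, so $E(m^{-1}\sum_jR_j)=ER_1\to0$. The second term of \eqref{split} therefore equals $\lambda_N\Psi(1/s)$ up to $o_P(1)$ in the weighted norm.

\emph{Step 2: a reverse martingale.} For $i_0<i\le n$, define
$$
M_j(i)=\frac1\gamma\left\{\frac{(\xi^{(j)}_{i,n})^{-\gamma}}{E(\xi^{(j)}_{i,n})^{-\gamma}}-1\right\},\qquad
\bar M(s)=\sqrt{\frac km}\sum_jM_j([ks]+1).
$$
For $\gamma=0$, $M_j(i)$ is the centered version of $-\log\xi^{(j)}_{i,n}$. The first term of \eqref{split} equals $s^{-\gamma}\sigma(s)\bar M(s)$, where $\sigma(s)=E\{T_1(s)/s\}^{-\gamma}$. By \eqref{mom}, $\sigma$ is bounded and tends to one uniformly on each interval $[\theta,1]$.

Jointly in $i$, we have $\xi_{i,n}=\prod_{l=i}^nV_l^{1/l}$ with i.i.d.\ uniform $V_l$. Hence $\bar M(s)$ is a centered martingale as $s$ decreases, and
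$$
\Var\bar M(s)=\frac k{\gamma^2}\Bigg[\prod_{l=[ks]+1}^n\Big\{1+\frac{\gamma^2}{l(l-2\gamma)}\Big\}-1\Bigg].
$$
This variance does not depend on $m$. It is at most $C/s$, and it tends to $1/s$ for fixed $s$. Doob's inequality on dyadic blocks gives
\begin{equation}\label{doob}
E\sup_{i_0/k\le s\le\theta}s^{2v+1}\bar M(s)^2\le C\theta^{2v}.
\end{equation}

\emph{Step 3: identification.} Fix $s$. Since $\nu_1\{kT_1(s)\}=[ks]$ and $\alpha_1$ is asymptotically equicontinuous, $\sqrt k\{s-T_1(s)\}=\alpha_1(s)+o_P(1)$. The delta method and \eqref{cent} give
$$\sqrt kM_1([ks]+1)=\alpha_1(s)/s+o_P(1).$$
Both variables are centered, converge in distribution to $N(0,1/s)$, and have variances tending to $1/s$. Lemma \ref{L3} yields $\bar M(s)-\bar\alpha(s)/s\to0$ in $L^2$.

To make this uniform on $[\theta,1]$, split that interval into cells $[u,u']$ of length $\Delta$. Doob's submartingale inequality gives
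$$
P\Big(\sup_{u\le s\le u'}|\bar M(s)-\bar M(u')|>2\varepsilon\Big)\le\varepsilon^{-1}E\big(|\bar M(u)-\bar M(u')|-\varepsilon\big)_+ .
$$
Second moments are bounded, so the right side converges to the same expression for $W(u)/u-W(u')/u'$. This Gaussian variable has variance at most $\Delta/\theta^2$. As $(|x|-\varepsilon)_+\le x^4/\varepsilon^3$, the limit is $O(\Delta^2)$. Summing over cells shows that $\bar M$ is asymptotically equicontinuous on $[\theta,1]$. Hence $\sup_{\theta\le s\le1}|\sigma(s)\bar M(s)-\bar\alpha(s)/s|=o_P(1)$.

Finally let $\theta\to0$, using \eqref{doob} and the weighted convergence of $\bar\alpha$.
\end{proof}

Apply Lemma \ref{L4} and \eqref{cent} to the oracle sample, that is, with $(m,n,k)$ replaced by $(1,N,K)$. The process $Z_N$ is unchanged, so
\begin{equation}\label{or0}
\sup_{i_0/K\le s\le1}s^{v+1/2+\gamma}\big|\sqrt K\{Q_N(s)-h(s)\}-Z_N(s)\big|=o_P(1).
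\end{equation}
Comparing this with Lemma \ref{L4} proves the first assertion of Theorem \ref{T3}.

For the second assertion, it now suffices to show that
$$
\sup_{s_N\le s\le1}s^{v+1/2+\gamma}\sqrt K|\mu_\gamma(s)-h(s)|\asymp\sqrt{m/k}\;s_N^{v-1/2}.
$$
The upper bound is \eqref{cent}. For the lower bound, take $i=\lceil ks_N\rceil$. On $[i/k,(i+1)/k)\subset[s_N,3s_N]$, the function $\mu_\gamma$ is constant, while $h$ varies by at least $cs_N^{-\gamma-1}/k$. \qed

\section{Proof of Theorem \ref{T4}}

Put $v=\beta-\gamma-1/2>0$. The sequence $Z_N$ is asymptotically tight for $\|\cdot\|_\beta$, with limit laws carried by $\mathcal C_\beta$.

\emph{Step 1: the oracle process.} For $s\le i_0/K$, relation \eqref{G} gives $Q_N(s)=h(y_s)$, where $Ky_s$ and its reciprocal are $O_P(1)$ uniformly in $s$. Since $\beta>\max(\gamma,0)$, uniformly in this range,
$$
s^\beta\sqrt K|Q_N(s)-h(s)|=K^{-v}(Ks)^\beta|h(Ky_s)-h(Ks)|=O_P(K^{-v}).
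$$
With \eqref{or0}, this gives
\begin{equation}\label{oracle}
\|\sqrt K(Q_N-h)-Z_N\|_\beta=o_P(1).
\end{equation}
It remains to prove the same relation for $\widetilde Q$.

\emph{Step 2: the centering.} Choose $\varepsilon>0$ with $\beta_0:=\max(\gamma,0)+2\varepsilon<\beta$. Let $|g-\gamma|\le\varepsilon$ and $r\in\{0,1\}$. From $h_g(y)=\int_y^1u^{-g-1}du$ we obtain $|\partial_g^rh_g(y)|\le C(y^{-\beta_0}+y^{|\gamma|+2\varepsilon})$. Since $k/L\to\infty$, relation \eqref{mom} gives
\begin{equation}\label{der}
|\partial_g^rh_g(s)|\le Cs^{-\beta_0}\ \ (0<s\le1),\qquad |\partial^r_g\mu_g(s)|\le Cs^{-\beta_0}\ \ (1/L\le s\le1).
\end{equation}
By uniform integrability, also $\partial_g^r\mu_g(s)\to\partial_g^rh_g(s)$, uniformly in these $g$ and in $s\in[\theta,1]$, for each $\theta>0$.

\emph{Step 3: the initial estimators.} By Step 2, $\pi_N(g)\to2^g$ together with its derivative, uniformly for $|g-\gamma|\le\varepsilon$. Lemma \ref{L4} gives $\widehat\pi=\pi_N(\gamma)+O_P(K^{-1/2})$. With probability tending to one, $\pi_N(g)=\widehat\pi$ therefore has exactly one root in this interval, at distance $O_P(K^{-1/2})$ from $\gamma$. This root is $\widehat\gamma$, because $\log_2\widehat\pi\to\gamma$ in probability. Solving the two linear equations for $\widehat a$ and $\widehat b$ gives
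\begin{equation}\label{pilot}
|\widehat\gamma-\gamma|+|\widehat a/a_0-1|+|\widehat b-b_0|/a_0=O_P(K^{-1/2}).
\end{equation}

\emph{Step 4: the reconstructed process.} For $s<1/L$, relations \eqref{der} and \eqref{pilot} give $s^\beta\sqrt K|\widetilde Q(s)-h(s)|=O_P(L^{\beta_0-\beta})$ uniformly. Also $\sup_{s<1/L}s^\beta|Z_N(s)|=o_P(1)$.

For $s\ge1/L$, we have $s/2\le s'\le s$ and $s-s'\le1/L$. Put $d_g(s)=h_g(s)-\mu_g(s')$. Then
$$
\widetilde Q(s)-h(s)=\{\bar Q(s')-\mu_\gamma(s')\}+\{(\widehat a/a_0)d_{\widehat\gamma}(s)-d_\gamma(s)\}.
$$
By Step 2, $s^\beta(|d_g(s)|+|\partial_gd_g(s)|)$ is at most $C\theta^{\beta-\beta_0}$ for $s\le\theta$, and it tends to zero uniformly for $s\ge\theta$. So it tends to zero uniformly in $s\ge1/L$ and $|g-\gamma|\le\varepsilon$. By \eqref{pilot}, the second brace is $s^{-\beta}o_P(K^{-1/2})$ uniformly.

By Lemma \ref{L4}, $\sqrt K$ times the first brace is $Z_N(s')+s^{-\beta}o_P(1)$ uniformly. The tightness of $Z_N$, with limits in $\mathcal C_\beta$, gives $\sup_{s\ge1/L}s^\beta|Z_N(s')-Z_N(s)|=o_P(1)$. Thus $\|\sqrt K(\widetilde Q-h)-Z_N\|_\beta=o_P(1)$. \qed

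\section{Proof of Corollary \ref{C3}}\label{S:pwm}

Let $\phi(x,y)=2-x/y$. This function is homogeneous of degree zero, so the local estimator is
$$
\widehat\gamma^{(j)}=\phi\Big(T_j(1)^\gamma\int_0^1(1,1-2[ks]/k)\{Q^{(j)}_n(s)-Q^{(j)}_n(1)\}\,ds\Big).
$$
The $k$ values of $T_j(s)/T_j(1)$, $s<1$, are the order statistics of i.i.d.\ uniform variables $V_1,\dots,V_k$ independent of $T_j(1)$. Let $\bar Z_j$ be the mean of the $h(V_i)$, and let $H_j$ be the mean of $\min\{h(V_i),h(V_l)\}$ over pairs $i<l$. Their expectations are $1/(1-\gamma)$ and $1/(2-\gamma)$. On $\Omega_j$, the argument of $\phi$ equals
\begin{equation}\label{pw}
(\bar Z_j,\bar Z_j-H_j)+k^{-1}(0,H_j)+A_N\mathbf e_j,
\end{equation}
where
$$
\mathbf e_j=I(\Omega_j)T_j(1)^\gamma\int_0^1(1,1-2[ks]/k)\big[e_N\{T_j(s)\}-e_N\{T_j(1)\}\big]ds .
$$
By \eqref{env}, $|\mathbf e_j|\le C\{1+T_j(1)^{2|\rho|}\}(1+k^{-1}\sum_iV_i^{-\gamma})$, which is bounded in $L^2$. By the Cauchy--Schwarz inequality, the range $s\le\theta$ contributes at most $C\sqrt\theta$ to $\mathbf e_j$ in $L^1$. Using \eqref{G} on $[\theta,1]$, we conclude that $\mathbf e_1\to\int_0^1(1,1-2s)\{\Psi(1/s)-\Psi(1)\}\,ds$ in $L^1$.

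The first term of \eqref{pw} is a $U$-statistic with mean $u=(u_1,u_2)$, where $u_1=1/(1-\gamma)$ and $u_2=u_1/(2-\gamma)$. Note that $\phi(u)=\gamma$. Write this term as $u+k^{-1/2}\zeta_j$. By the central limit theorem for $U$-statistics with square integrable kernel, $\zeta_1\to N(0,\Sigma)$ in distribution, with convergence of second moments. Here $\Sigma$ is the covariance matrix of $(Z,Z-Z')$, with $Z=h(V_1)$ and $Z'=2(1-V_1^{1-\gamma})/(1-\gamma)$. Integration gives
\begin{equation}\label{sig}
\frac{\Sigma_{12}}{u_1u_2}=\frac{1+\gamma}{1-2\gamma},\qquad
\frac{\Sigma_{22}}{u_2^2}=\frac{(2-\gamma)^2}{1-2\gamma}-2(2-\gamma)+\frac{4(1-\gamma)^2}{3-2\gamma}.
\end{equation}

Write \eqref{pw} as $u+\Delta_j$. Since $\sqrt kA_N\to0$, we have $\sqrt k\Delta_1-\zeta_1\to0$ in $L^2$. So $k|\Delta_1|^2$ is uniformly integrable. As $m=O(k)$, it follows that $\max_j|\Delta_j|=o_P(1)$. The weak law of large numbers gives $(k/m)\sum_j\Delta_j\Delta_j^\top\to\Sigma$ in probability. Put
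$$\Lambda(f)=\nabla\phi(u)\cdot\int_0^1(1,1-2s)\{f(s)-f(1)\}\,ds.$$
A second order Taylor expansion of $\phi$ now yields
$$
\begin{aligned}
\sqrt K(\widehat\gamma^D-\gamma)={}&m^{-1/2}\sum_j\nabla\phi(u)\cdot\zeta_j+\lambda_N\Lambda\{\Psi(1/s)\}\\
&+\sqrt{\frac mk}\,(2-\gamma)\Big(1-\gamma+\frac{\Sigma_{12}}{u_1u_2}-\frac{\Sigma_{22}}{u_2^2}\Big)+o_P(1).
\end{aligned}
$$
By \eqref{sig}, the coefficient of $\sqrt{m/k}$ is $c(\gamma)$.

Relation \eqref{oracle} with $\beta<1$ gives $\sqrt K(\widehat\gamma^O-\gamma)=\Lambda(Z_N)+o_P(1)$. The same relation for machine $1$ alone gives $\nabla\phi(u)\cdot\zeta_1=\Lambda(s^{-\gamma-1}\alpha_1)+o_P(1)$. The covariance function of $\alpha_1$ is $\min(s,t)-pst$. Since $\gamma<1/2$, the variance of the centered variable $\Lambda(s^{-\gamma-1}\alpha_1)$ converges to that of its limit $\Lambda(s^{-\gamma-1}W)$. Lemma \ref{L3} therefore gives
$$m^{-1/2}\sum_j\nabla\phi(u)\cdot\zeta_j=\Lambda(s^{-\gamma-1}\bar\alpha)+o_P(1).$$
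Subtracting the two expansions completes the proof. \qed

\end{document}
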